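\documentclass[letterpaper,10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\RR}{\mathcal R}
\newcommand{\DD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\spn}{span}

\title{Graph Conditions for the Generic Identifiability of Nonlinear Networks with Higher-Order Interactions under Partial Excitation and Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time networks in which each node function is a sum of unknown functions of known groups of delayed outputs. This includes both the additive and the non-additive model. The digraph may contain cycles, and the sets of excited and measured nodes are arbitrary. For real analytic functions that vanish at the origin, we give five graph conditions that guarantee generic global identifiability. They can be checked in time polynomial in the size of the network and in its largest delay. The conditions are also necessary when the delays satisfy a regularity assumption, which holds whenever the nodes of each group are reached by vertex-disjoint paths from excited nodes. An example shows that this assumption cannot be dropped. For directed acyclic graphs with non-nested groups of nodes, the same conditions, read on the graph itself, characterize generic identifiability for all configurations of delays. The proof perturbs the unknown functions and separates the perturbations by their characteristic varieties.
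\end{abstract}

\begin{IEEEkeywords}
Network analysis and control, system identification, higher-order networks.
\end{IEEEkeywords}

\section{Introduction}

The identification of a networked system begins with a choice of nodes to excite and nodes to measure. When the topology is known, one would like to read from the graph whether this choice determines all the local dynamics. For linear networks \cite{weerts}, vertex-disjoint paths give the generic answer when every node is excited or every node is measured \cite{hgb}. The case where both sets are partial is much harder, and even its local and global versions were recently shown to differ \cite{hansson}.

For nonlinear networks with unknown functions, Vizuete and Hendrickx have studied two models. In the \emph{additive} model, each edge carries its own function. Exact conditions are known under full excitation \cite{vhfull,continuous}, and vertex-disjoint paths give a sufficient condition for directed acyclic graphs (DAGs) under partial excitation and measurement \cite{vhpartial}. In the \emph{non-additive} model, each node applies one multivariate function to all its in-neighbors. For fully measured DAGs, it is shown in \cite{source} that vertex-disjoint paths from excited nodes to the in-neighbors of each node are generically sufficient, and that they are necessary for polynomials if additional delays are allowed. Arbitrary digraphs with partial excitation and measurement are treated in \cite{vanelli}, where the nonlinearities are known and finitely many weights are identified locally.

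The paper \cite{source} ends by observing that separable node functions can need fewer excitations, and by asking about digraphs with cycles. This points to a general question: how does the way in which node functions separate determine where to excite and where to measure? The question matters because many systems lie between the two models, with nodes that interact in small overlapping groups \cite{battiston}. Sums over such groups also appear in causal discovery \cite{enouen}, where the goal is to recover a structure from a probability distribution.

In this work, we consider arbitrary groups, arbitrary digraphs and arbitrary sets of excited and measured nodes, with real analytic functions that vanish at the origin. Theorem~\ref{thm:suff} shows that five graph conditions make a generic network the only one with its input-output behavior. Theorem~\ref{thm:nec} shows that the conditions are necessary when the delays are regular (Definition~\ref{def:regular}). Among the consequences are an exact rule for omitting sensors in non-additive networks that satisfy the path condition of \cite{source}, and a criterion for DAGs that does not involve the delays. Another consequence concerns fully measured $(p+1)$-connected networks with groups of at most $p$ nodes: apart from one explicit local obstruction, any $p+1$ excited nodes suffice, whatever the in-degrees.

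We take the unfolded digraph from \cite{vhfull}, and genericity with respect to finitely many Taylor coefficients from \cite{source,vanelli}. The sufficiency proofs in \cite{vhpartial,source} show that the arguments of a node function fill an open set. Here they usually fill only a submanifold, and some of them are not observed. We instead differentiate a supposed ambiguity with respect to the true functions, in the spirit of Terracini's lemma \cite{terracini}. We do so with K\"ahler differentials \cite{johnson} and characteristic varieties \cite{htt}. The use of differential algebra for identifiability is classical \cite{ljungglad}. For functions of one variable, the functional equations that we must exclude are the abelian relations of web geometry \cite{pirio}.

\section{Problem formulation}

\subsection{Model class}

Let $G=(V,E)$ be a weakly connected digraph with $n\ge2$ nodes, possibly with cycles and self-loops. Each node $i$ has a finite family $\mathcal S_i$ of \emph{interactions}. An interaction is a nonempty finite set of pairs $(j,\ell)$, where $j$ is a node and $\ell\ge0$ is an integer delay. The in-neighbors of $i$ are the nodes that appear in its interactions. The outputs satisfy
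\begin{equation}\label{eq:model}
y_i^k=u_i^{k-1}+\Phi_i,\qquad
\Phi_i=\sum_{S\in\mathcal S_i}f_{i,S}\big((y_j^{k-\ell})_{(j,\ell)\in S}\big),
\end{equation}
where the input $u_i$ is free if $i$ is excited and zero otherwise. We assume that no member of $\mathcal S_i$ contains another, since the smaller one could be absorbed in the larger. One interaction per node gives the non-additive model, and one interaction per edge gives the additive model. We let $m\ge1$ be a bound on the delays and $q$ the largest size of an interaction.

\begin{assumption}
The families $\mathcal S_i$ are known, and the edges that carry a zero delay form no cycle. The inputs have finite support, and all the outputs are zero before the inputs start.
\end{assumption}

\begin{assumption}\label{ass:class}
Each $f_{i,S}$ is real analytic on $\R^{|S|}$ and satisfies $f_{i,S}(0)=0$.
\end{assumption}

The normalization means that the signals are deviations from a rest point, as in \cite{vhfull,vhpartial}. Without it, a constant could be added to the output of any unmeasured node and removed again by its out-neighbors.

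\subsection{Generic identifiability}

Overlapping interactions can exchange functions of their common arguments, so the objects to identify are the $\Phi_i$.

\begin{definition}[Identifiability]
A choice of functions $\{f\}$ is \emph{identifiable} if every choice $\{\tilde f\}$ that satisfies Assumption~\ref{ass:class} and gives the same measured outputs for all inputs has $\tilde\Phi_i=\Phi_i$ for all $i$.
\end{definition}

This notion is global: $\{\tilde f\}$ need not be generic or close to $\{f\}$. The \emph{$K$-jet} of $\{f\}$ is the vector of the Taylor coefficients at the origin, of orders $1$ to $K$, of all the $f_{i,S}$.

\begin{definition}[Generic identifiability]
The network is \emph{generically identifiable} if, for some $K$, every $\{f\}$ whose $K$-jet lies outside a fixed set of measure zero is identifiable.
\end{definition}

\section{Closures in the unfolded digraph}

The unfolded digraph $H$ has a \emph{vertex} $i^k$ for each node $i$ and each time $k\in\Z$. This vertex is excited or measured when $i$ is. For $v=i^k$ we write $y_v=y_i^k$ and $u_v=u_i^{k-1}$. Each $S\in\mathcal S_i$ has a \emph{copy} $e$ at each time $k$, with \emph{head} $i^k$ and \emph{tail} $S_e=\{j^{k-\ell}:(j,\ell)\in S\}$. The edges of $H$ go from the vertices of each tail to the corresponding head, so $H$ is acyclic.

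We denote by $I(v)$ the set of copies with head $v$, by $O(v)$ the set of copies whose tail contains $v$, by $P(v)$ the set of parents of $v$, and by $X$ the set of excited vertices.

\begin{definition}[Closure]
For a finite set $U$ of vertices, let $r(U)$ be the largest number of vertex-disjoint paths from $X$ to $U$, paths of length zero included. The set $U$ is \emph{linked} if $r(U)=|U|$. Its \emph{closure} is
$$\cl(U)=\{v:\ r(U\cup\{v\})=r(U)\}.$$
We write $C_e=\cl(S_e)$. Linked sets and closures in $G$ are defined in the same way.
\end{definition}

The function $r$ is the rank function of a matroid \cite{lindstrom}. By Lemma~\ref{lem:rank} below, $\cl(U)$ consists of the vertices whose outputs are, generically and locally, functions of the outputs of $U$.

The \emph{terms} of an unexcited vertex $v$ are the set $\{v\}$ and the tails $S_e$ with $e\in I(v)$. They correspond to the summands in its equation $y_v-\sum_{e\in I(v)}f_e(y_{S_e})=0$.

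We can now state the conditions. The last four are required at every vertex $c$. By time invariance, it is enough to check them at time zero.

\begin{itemize}
\setlength{\itemindent}{1em}
\item[(C0)] Every node is excited or measured, is reached from an excited node, and reaches a measured node.
\item[(C1)] The tail $S_e$ is linked for every $e\in I(c)$.
\item[(C2)] $C_e\cap C_{e'}=\cl(S_e\cap S_{e'})$ for all $e,e'\in I(c)$.
\item[(C3)] If each term of an unexcited vertex is contained in some $C_e$ with $e\in I(c)$, then one of these closures contains all its terms.
\item[(C4)] If $c$ is unmeasured, then:

(a) no vertex lies both in some $C_e$ with $e\in I(c)$ and in every $C_g$ with $g\in O(c)$;

(b) the terms of an unexcited vertex cannot be split into two nonempty groups such that each term of the first group is contained in some $C_e$ with $e\in I(c)$, and each $C_g$ with $g\in O(c)$ contains all the terms of one of the groups (which may depend on $g$).
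\end{itemize}

Conditions (C1)--(C3) exclude a nonzero function that could be added to a node function without changing any output. Condition (C4) excludes a signal that could be added to an unmeasured output and then removed wherever that output is used.

\begin{example}
Take zero delays, excite the nodes $1,2,4$, and measure all the nodes except $4$. Let $1$ and $2$ be sources, and let
\begin{gather*}
y_3=f_1(y_1)+f_2(y_2),\qquad y_4=u_4+g_1(y_1)+g_2(y_2),\\
y_5=f_5(y_3,y_4).
\end{gather*}
At $c=4$, the incoming closures are $\{1\}$ and $\{2\}$, and the outgoing closure is $\{3,4,5\}$. Thus (C4a) holds, but the terms of $3$ violate (C4b). Replacing $g_j$ by $g_j+f_j$ adds $y_3$ to $y_4$, and $\tilde f_5(a,b)=f_5(a,b-a)$ hides the change.
\end{example}

Under (C0), every vertex is reached from $X$ by a path that lasts at most $\tau=nm$ time steps. We call a path of least duration from $X$ to a vertex a \emph{short path}.

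\begin{lemma}\label{lem:cut}
Assume (C0). Let $U$ be a finite set of vertices with times in $[t_-,t_+]$, and let $t_0=t_--\tau-m(|U|(\tau+1)+1)$.

(i) There are $r(U)$ disjoint paths from $X$ to $U$ with times in $[t_0,t_+]$, and the vertices of $\cl(U)$ have times in $[t_0,t_++\tau]$.

(ii) There is a set $B$ with $|B|=r(U)$ such that $\cl(U)$ is the set of vertices $v$ for which every path from $X$ to $v$ meets $B$. In particular, $B\subseteq\cl(U)$, and each vertex of $\cl(U)\setminus B$ is unexcited and has all its parents in $\cl(U)$.
\end{lemma}

\begin{proof}
In the finite subgraph with times in $[t_0,t_+]$, Menger's theorem gives a set $B_0$ that meets all paths from $X$ to $U$, together with $|B_0|\le|U|$ disjoint such paths. Suppose that a path of $H$ from $X$ to $U$ avoids $B_0$. It starts before $t_0$. Let $w$ be one of its vertices with time at least $t_0+\tau$. A short path to $w$, followed by the rest of the given path, must meet $B_0$. Hence the time of $w$ exceeds that of some vertex of $B_0$ by a number in $[0,\tau]$. This leaves at most $|U|(\tau+1)$ possible times for $w$. The path visits more times than that in $[t_0+\tau,t_-]$, since each edge lasts at most $m$. Therefore $B_0$ meets all paths from $X$ to $U$ in $H$, and $|B_0|=r(U)$.

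A vertex with time outside $[t_0,t_++\tau]$ has a short path disjoint from the $r(U)$ paths above, so it is not in $\cl(U)$. This proves (i).

The set $\cl(U)$ is thus finite, and it has rank $r(U)$. The first paragraph, applied to it, gives a set $B$ of size $r(U)$ that meets all paths from $X$ to $\cl(U)$. Conversely, if $B$ meets all paths from $X$ to $v$, then $r(U\cup\{v\})\le|B|$ and $v\in\cl(U)$.
\end{proof}

Condition (C4) has a linear form. Let $W$ be the real vector space with one basis vector $Y_x$ for each $x\in X$ and one basis vector $Z_e$ for each copy $e$. They stand for the signals $y_x$ and $f_e(y_{S_e})$. Put $Y_v=\sum_{e\in I(v)}Z_e$ for $v\notin X$, and
$$W_e=\spn\big(\{Y_v:v\in C_e\}\cup\{Z_g:S_g\subseteq C_e\}\big).$$

\begin{lemma}\label{lem:linear}
Under (C0), condition (C4) holds at an unmeasured vertex $c$ if and only if
\begin{equation}\label{eq:C4}
\Big(\sum_{e\in I(c)}W_e\Big)\cap\bigcap_{g\in O(c)}W_g=\{0\}.
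\end{equation}
\end{lemma}

\begin{proof}
Decompose $W$ into blocks: the lines $\R Y_x$, the lines $\R Z_e$ for copies with an excited head, and the spaces $\spn\{Z_e:e\in I(v)\}$ for $v\notin X$. Each generator of each $W_e$ lies in a block, so \eqref{eq:C4} can be tested block by block. If one of the lines lies in the intersection, then (a) fails. If (a) fails because of a vertex $v$, then $Y_v\neq0$ lies in the intersection.

In the block of $v\notin X$, associate the vectors $Y_v$ and $-Z_e$ with the terms of $v$. Their only linear relation is that they sum to zero. An element of the block is thus a function on the terms, up to an additive constant. It lies in the span of some terms exactly when it is constant on the remaining ones. If (b) fails, the indicator of the first group is a nonzero element of the intersection. Conversely, take a nonconstant function in the intersection. One of its level sets contains all the terms that lie in no $C_e$ with $e\in I(c)$. Take this level set as the second group. For $g\in O(c)$, the terms not contained in $C_g$ lie in one level set, hence in one group. So (b) fails.
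\end{proof}

\begin{proposition}
Conditions (C0)--(C4) can be checked in time polynomial in $n$, $m$ and the total size of the interactions.
\end{proposition}

\begin{proof}
Condition (C0) is a reachability test. If it holds, Lemma~\ref{lem:cut}(i) reduces each rank and closure to polynomially many maximum flow problems of polynomial size. Then (C1)--(C3) are checked directly, and (C4) by \eqref{eq:C4}.
\end{proof}

\section{The formal network and its variations}\label{sec:formal}

Throughout this section we assume (C0).

\subsection{A network with independent derivatives}

Fix $T$ and use only the inputs $u_v$ of vertices with times in $[-T,T]$. Let $H_T$ be the subgraph induced by the vertices of time at most $T$ that these inputs reach. The other vertices of time at most $T$ have zero output. We delete them from the tails, and we drop the copies whose tail becomes empty.

A vertex is \emph{central} if its time is at most $(q+n)m$ in absolute value. The graph $H_T$ contains all vertices with times in $[-T+\tau,T]$, and it contains the short paths to its own vertices. By Lemma~\ref{lem:cut} and its proof, we can fix $T$ so large that the following are the same in $H_T$ and $H$, for every central $c$ and every $e\in I(c)\cup O(c)$: the tail $S_e$, the ranks and closures of its subsets, and the copies whose head or tail meets $C_e$. Conditions (C1)--(C4) at central vertices then have the same meaning in both graphs. We now work in $H_T$, with a fixed topological order $<$.

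The map $(u_x)_{x\in X}\mapsto(y_x)_{x\in X}$ is a triangular analytic diffeomorphism, so we use the $y_x$ as independent variables. Let $\RR$ be the ring of real polynomials in the indeterminates $y_x$, $x\in X$, and $f_e^\alpha$, where $e$ is a copy and $\alpha$ is a multi-index on $S_e$. The symbol $f_e^\alpha$ stands for $(\partial^\alpha f_e)(y_{S_e})$. We write $z_e=f_e^0$, we write $f_e^w$ for a first derivative, and $\alpha+w$ for $\alpha$ increased by one at $w$. Put $y_v=\sum_{e\in I(v)}z_e$ for $v\notin X$. The rules
\begin{equation}\label{eq:chain}
\partial_xy_{x'}=\begin{cases}1&x=x',\\0&x\ne x',\end{cases}\qquad
\partial_xf_e^\alpha=\sum_{w\in S_e}f_e^{\alpha+w}\,\partial_xy_w
\end{equation}
define, by induction along $<$, commuting derivations $\partial_x$, $x\in X$. We write $db=(\partial_xb)_{x\in X}$.

Every choice $\{f\}$ turns an element $Q\in\RR$ into an analytic function $Q(f)$ of the inputs. The ring $\RR$ treats the copies of an interaction as unrelated, whereas \eqref{eq:model} uses the same function at all times. The next lemma shows that this creates no identities.

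\begin{lemma}\label{lem:jets}
For every nonzero $Q\in\RR$, there are $K$ and a nonzero polynomial $\chi$ in the $K$-jet such that $Q(f)\not\equiv0$ whenever $\chi\ne0$.
\end{lemma}

\begin{proof}
The $y_v$ are linearly independent linear forms in the indeterminates. We can therefore give real values to the indeterminates so that $Q\neq0$ and the $y_v$ are nonzero and pairwise distinct. The copies of an interaction are then evaluated at distinct nonzero points, where deleted arguments are set to zero. Hermite interpolation gives polynomials $f_{i,S}$ that vanish at the origin and have, at these points, the chosen values and the chosen derivatives that occur in $Q$. The inputs $u_x=y_x-\sum_{e\in I(x)}z_e$ produce the chosen outputs. Hence $Q(f)\not\equiv0$ for this $\{f\}$, and some Taylor coefficient of $Q(f)$ at zero input is nonzero. As all the functions vanish at the origin, this coefficient is a polynomial $\chi$ in a finite jet.
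\end{proof}

To describe a second network with the same inputs, adjoin indeterminates $\tilde f_e^\alpha$ to $\RR$ and call the resulting ring $\RR'$. Put
\begin{equation}\label{eq:phi}
\tilde z_e=\tilde f_e^0,\quad
\varphi_v=\sum_{e\in I(v)}(\tilde z_e-z_e),\quad
\tilde y_v=y_v+\varphi_v,
\end{equation}
and extend the derivations by the second rule of \eqref{eq:chain} with tildes. Any two analytic networks on $H_T$, even with different functions on different copies, give a homomorphism from $\RR'$ to the analytic functions on $\R^X$ that commutes with the derivations.

\begin{definition}[Formal pair]
A \emph{formal pair} is a field $\LL$ with commuting derivations $\partial_x$, together with a homomorphism $\RR'\to\LL$ that commutes with them and is injective on $\RR$.
\end{definition}

In a formal pair, the first network is generic and the second is unrestricted. We use the same symbols for elements of $\RR'$ and their images. Define the following subspaces of $\LL^X$:
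\begin{gather*}
N(U)=\spn\{dy_v:v\in U\},\quad \tilde N(U)=\spn\{d\tilde y_v:v\in U\},\\
N_e=N(S_e),\quad\tilde N_e=\tilde N(S_e),\quad N_{<v}=N(\{x\in X:x<v\}).
\end{gather*}
By induction along $<$, we have $d\varphi_v\in N_{<v}$. Let $J_{vw}$ be the sum of the $f_e^w$ over $e\in I(v)\cap O(w)$, and define $\tilde J_{vw}$ in the same way.

\begin{lemma}\label{lem:rank}
For every $U$, $\dim\tilde N(U)\le r(U)=\dim N(U)$. In particular, $dy_w\in N(U)$ if and only if $w\in\cl(U)$.
\end{lemma}

\begin{proof}
Put $u_v=y_v-\sum_{e\in I(v)}z_e$. This is zero for $v\notin X$, and the $du_x$, $x\in X$, form a basis of $\LL^X$. We have $dy_v=\sum_wJ_{vw}dy_w+du_v$ and $d\tilde y_v=\sum_w\tilde J_{vw}d\tilde y_w+du_v$. The two dimensions are thus the ranks of the $(U,X)$ submatrices of $(\mathrm{Id}-J)^{-1}$ and $(\mathrm{Id}-\tilde J)^{-1}$. In an acyclic digraph, such a rank is at most $r(U)$ for all edge weights, with equality for algebraically independent weights \cite{lindstrom,hgb}. The weights $J_{vw}$ are algebraically independent.
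\end{proof}

If $S_e$ is linked and $v\in C_e$, there is therefore a unique vector $\pi_e(v)$, supported on $S_e$, such that
\begin{equation}\label{eq:pi}
dy_v=\sum_{a\in S_e}\pi_e(v)_a\,dy_a .
\end{equation}
Its entries lie in the fraction field of $\RR$.

\subsection{Variations of the functions}

Let $\Omega$ be the $\LL$-vector space of K\"ahler differentials of $\LL$ over $\R(y_x:x\in X)$, with its universal derivation $\delta:\LL\to\Omega$. One can read $\delta b$ as the first variation of $b$ when the functions are perturbed and the $y_x$ are held fixed. We use two standard facts \cite{johnson}. First, in characteristic zero, elements that are algebraically independent over the base field have linearly independent images under $\delta$. This applies to the $f_e^\alpha$. Second, the rule
$$\partial_x(a\,\delta b)=(\partial_xa)\,\delta b+a\,\delta(\partial_xb)$$
makes $\Omega$ a left module over the ring $\DD=\LL[\partial_x:x\in X]$ of differential operators.

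For a nonzero $D\in\DD$, the principal symbol $\sigma(D)$ is the polynomial on $\LL^X$ obtained by replacing $\partial_x$ by $\xi_x$ in the part of highest order. For $\omega\in\Omega$, let
$$\Ch(\omega)=\{\xi\in\LL^X:\sigma(D)(\xi)=0\text{ if }D\ne0,\ D\omega=0\}.$$
This is the set of $\LL$-points of the characteristic variety of the module $\DD\omega$. For finitely generated modules over a filtered ring whose graded ring is commutative and Noetherian, this variety does not depend on the good filtration used to define it. In a short exact sequence, the variety of the middle module is the union of the other two \cite[App.~D.3]{htt}. Since $\DD(a\omega+a'\omega')$ is a subquotient of $\DD\omega\oplus\DD\omega'$, we obtain
\begin{equation}\label{eq:union}
\Ch(a\omega+a'\omega')\subseteq\Ch(\omega)\cup\Ch(\omega'),\qquad a,a'\in\LL.
\end{equation}

The variations of $f_e$ and $\tilde f_e$ at fixed arguments are
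$$\theta_e=\delta z_e-\sum_{w\in S_e}f_e^w\delta y_w,\qquad
\tilde\theta_e=\delta\tilde z_e-\sum_{w\in S_e}\tilde f_e^w\delta\tilde y_w .$$
The next lemma says, informally, that a sum of functions can reproduce an arbitrary perturbation of $f_e$ only if one of them has access to all the arguments of $f_e$.

\begin{lemma}\label{lem:ch}
(i) If $d\eta_1,\dots,d\eta_s$ are linearly independent and $db=\sum_jb^jd\eta_j$, then
$$\Ch\Big(\delta b-\sum_jb^j\delta\eta_j\Big)\subseteq\spn\{d\eta_1,\dots,d\eta_s\}.$$
In particular, $db\in N_{<v}$ implies $\Ch(\delta b)\subseteq N_{<v}$.

(ii) $\Ch(\tilde\theta_e)\subseteq\tilde N_e$.

(iii) If $\Ch(\sum_ea_e\theta_e)$ is contained in a finite union of subspaces, then each $N_e$ with $a_e\ne0$ is contained in one of them.
\end{lemma}

\begin{proof}
Whenever $db=\sum_jb^jd\eta_j$, the product rule gives
\begin{equation}\label{eq:cartan}
\partial_x\Big(\delta b-\sum_jb^j\delta\eta_j\Big)=\sum_j\big(\partial_x\eta_j\,\delta b^j-\partial_xb^j\,\delta\eta_j\big).
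\end{equation}
In (i), the commutation of the derivations gives $\sum_jdb^j\wedge d\eta_j=0$. By independence, each $db^j$ lies in the span of the $d\eta_j$. By \eqref{eq:cartan}, every operator $\sum_xa_x\partial_x$ whose symbol vanishes on this span annihilates $\delta b-\sum_jb^j\delta\eta_j$. The common zeros of these symbols form the span. The particular case follows from $\delta y_x=0$. The same argument proves (ii), since $d\tilde f_e^w\in\tilde N_e$ by the chain rule.

For (iii), put $\theta_e^\alpha=\delta f_e^\alpha-\sum_wf_e^{\alpha+w}\delta y_w$. These elements are obtained from the $\delta f_e^\alpha$ by a unitriangular change, so they are linearly independent. Equation \eqref{eq:cartan} gives
$$\partial_x\theta_e^\alpha=\sum_{w\in S_e}(\partial_xy_w)\,\theta_e^{\alpha+w}.$$
Let $D$ have order $s$ and annihilate $\omega=\sum_ea_e\theta_e$. For $|\alpha|=s$, the coefficient of $\theta_e^\alpha$ in $D\omega$ is $a_e$ times the coefficient of $\zeta^\alpha$ in $\sigma(D)(\sum_{w\in S_e}\zeta_wdy_w)$. If $a_e\ne0$, then $\sigma(D)$ vanishes on $N_e$. Hence $N_e\subseteq\Ch(\omega)$. Finally, a vector space over an infinite field is not a finite union of proper subspaces.
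\end{proof}

We will also use backpropagation. Given a vector $\kappa$ indexed by the vertices, define $\lambda$ in reverse topological order by
\begin{equation}\label{eq:lambda}
\lambda_w=\kappa_w+\sum_{v\notin X}\lambda_vJ_{vw}.
\end{equation}
With $\one_v$ denoting the unit vector of $v$, this is equivalent to
\begin{equation}\label{eq:kappa}
\kappa=\sum_{x\in X}\lambda_x\one_x+\sum_{v\notin X}\lambda_v\Big(\one_v-\sum_wJ_{vw}\one_w\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:back}
\sum_v\kappa_vdy_v=\sum_{x\in X}\lambda_xdy_x,\quad
\sum_v\kappa_v\delta y_v=\sum_{v\notin X}\lambda_v\!\sum_{e\in I(v)}\!\theta_e .
\end{equation}

\section{General digraphs}

\subsection{Sufficient conditions}

\begin{theorem}\label{thm:suff}
If (C0)--(C4) hold, then the network is generically identifiable. The exceptional jets lie in the zero set of a nonzero polynomial.
\end{theorem}

The proof requires two lemmas and a proposition. In all three, we assume (C0)--(C4) and consider a formal pair in which $\varphi_v=0$ for every measured $v$. By (C0), this includes every unexcited $v$.

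The first lemma shows that changing excited outputs by functions of earlier variables does not enlarge a closure.

\begin{lemma}\label{lem:causal}
Let $S$ be linked. For $v\in S$, let $\eta_v\in\LL$ satisfy $\eta_v=y_v$ if $v\notin X$, and $d(\eta_v-y_v)\in N_{<v}$ if $v\in X$. Then the $d\eta_v$ are linearly independent, and if $dy_w$ lies in their span, then $w\in\cl(S)$.
\end{lemma}

\begin{proof}
We use induction on $|S|$ plus the number of $v$ with $\eta_v\ne y_v$. Since $S$ is linked, the induction hypothesis gives
\begin{equation}\label{eq:ind}
dy_a\notin\spn\{d\eta_v:v\in S\setminus\{a\}\}\quad\text{for all }a\in S.
\end{equation}
A linear relation among the $d\eta_v$ thus involves no unexcited vertex. The $d\eta_v$ with $v$ excited are independent because they are triangular. This proves the first claim.

Let $M$ be the span of the $d\eta_v$, and let $dy_w=\sum_{v\in S}b^vd\eta_v$. We may assume that $w\notin S$ and, by induction, that every $b^v$ is nonzero. If $\eta_v=y_v$ for all $v$, we conclude by Lemma~\ref{lem:rank}. Otherwise, let $h$ be the last vertex with $\eta_h\ne y_h$. It is excited. For $\kappa=\one_w-\sum_vb^v\one_v$, we have
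\begin{align*}
\sum_v\kappa_vdy_v&=\sum_vb^vd(\eta_v-y_v)\in N_{<h},\\
\sum_v\kappa_v\delta y_v&=\Big(\delta y_w-\sum_vb^v\delta\eta_v\Big)+\sum_vb^v\delta(\eta_v-y_v).
\end{align*}
The first line and \eqref{eq:back} give $\lambda_h=0$. As $\kappa_h\ne0$, equation \eqref{eq:lambda} gives a copy $e\in O(h)$ whose head $v$ is unexcited and has $\lambda_v\ne0$. By \eqref{eq:union} and Lemma~\ref{lem:ch}(i), the second line has its set $\Ch$ inside $M\cup N_{<h}$. By \eqref{eq:back} and Lemma~\ref{lem:ch}(iii), $N_e$ is contained in $M$ or in $N_{<h}$. Since $dy_h\in N_e\setminus N_{<h}$, we get $dy_h\in M$. By \eqref{eq:ind}, replacing $\eta_h$ by $y_h$ does not change $M$, and the induction hypothesis applies.
\end{proof}

We say that a copy $e$ is \emph{preserved} if $\tilde N_e=N_e$.

\begin{lemma}\label{lem:pres}
Let $c$ be central.

(i) If $c$ is measured, then every $e\in I(c)$ is preserved.

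(ii) If $c$ is unmeasured and $c\in C_g$ for a preserved copy $g$, then every $e\in I(c)$ is preserved or satisfies $S_e\subseteq C_g$.
\end{lemma}

\begin{proof}
Put $C=\emptyset$ in case (i) and $C=C_g$ in case (ii). For $v\in C$, Lemma~\ref{lem:rank} gives $\dim\tilde N(S_g\cup\{v\})\le r(S_g)=\dim\tilde N_g$. Thus both $dy_v$ and $d\tilde y_v$ lie in $N(C)=N_g$.

Split $I(c)$ into the set $I_0$ of copies with tail in $C$, the set $I_1$ of the other preserved copies, and the rest $I_2$. Suppose that $I_2\ne\emptyset$. A copy whose tail is fully measured is preserved, so there is a last unmeasured vertex $h$ in the tails of $I_2$. It is excited. Choose $e_*\in I_2$ with $h\in S_{e_*}$.

Put $b_e=\tilde z_e-z_e$ and $b=\varphi_c-\sum_{e\in I_0}b_e$. Then $db_e\in N_e$ for $e\in I_1$ and $db\in N(C)$, with $b=0$ in case (i). By \eqref{eq:phi},
$$\sum_{e\in I_2}z_e=\sum_{e\in I_2}\tilde z_e+\sum_{e\in I_1}b_e-b.$$
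Expand $db_e$ and $db$ in bases of $N_e$ and $N(C)$ made of vectors $dy_w$, with $w\in S_e$ and $w\in C$ respectively. Let $\beta_e$ and $\beta$ be the corresponding elements of $\Omega$ in Lemma~\ref{lem:ch}(i). We apply $\delta$ and collect the remaining multiples of the $\delta y_w$ on the left. For some vector $\kappa$, this gives
\begin{multline}\label{eq:var}
\sum_{e\in I_2}\theta_e+\sum_w\kappa_w\delta y_w\\
=\sum_{e\in I_2}\Big(\tilde\theta_e+\sum_{w\in S_e}\tilde f_e^w\delta\varphi_w\Big)+\sum_{e\in I_1}\beta_e-\beta .
\end{multline}

By \eqref{eq:back}, the left side is a combination of the $\theta_e$. The sum involving $\kappa$ does not contribute to $\theta_{e_*}$. This is clear if $c$ is excited. If it is not, we are in case (i), where $\kappa$ is supported on $P(c)$ and so $\lambda_c=0$. Thus $\theta_{e_*}$ has coefficient one.

On the right side, each $\varphi_w$ is zero or has $d\varphi_w\in N_{<h}$. By \eqref{eq:union} and Lemma~\ref{lem:ch}, the space $N_{e_*}$ is therefore contained in $N_{<h}$, in $N(C)$, or in $\tilde N_e$ for some $e\in I(c)$. The first is impossible because $dy_h\in N_{e_*}$. The second is impossible because $S_{e_*}\not\subseteq C$. In the third case, Lemma~\ref{lem:causal} with $\eta=\tilde y$ gives $S_{e_*}\subseteq C_e$. Then (C2) gives $S_{e_*}\subseteq\cl(S_{e_*}\cap S_e)$, and (C1) gives $S_{e_*}\subseteq S_e$. Hence $e=e_*$ and $N_{e_*}\subseteq\tilde N_{e_*}$. By Lemma~\ref{lem:rank} these spaces are equal, which contradicts $e_*\in I_2$.
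\end{proof}

\begin{proposition}\label{prop:formal}
We have $d\varphi_c=0$ for every vertex $c$ with time in $[-m,0]$. If $c$ has time zero, then $\tilde J_{ca}=J_{ca}$ for all $a\in P(c)$.
\end{proposition}

\begin{proof}
\emph{Step 1: every copy whose head has time in $[-m,m]$ is preserved.} Suppose that such a copy $e_0$, with head $c_0$, is not preserved. By Lemma~\ref{lem:pres}(i), $c_0$ is unmeasured. By (C4a), there is $e_1\in O(c_0)$ with $S_{e_0}\not\subseteq C_{e_1}$. By Lemma~\ref{lem:pres}(ii), $e_1$ is not preserved. Repeating this, we obtain copies $e_0,\dots,e_q$ that are not preserved, with unmeasured heads $c_0<\dots<c_q$ and $c_{j-1}\in S_{e_j}$.

By (C0), there is a path $c_q=v_0,\dots,v_s$ with $s<n$ on which only $v_s$ is measured. All the $c_j$ and $v_j$ are central. We claim that each $v_j$ with $j<s$ lies in the closure of the tail of a preserved copy. For $j=s-1$, this is Lemma~\ref{lem:pres}(i). If it holds for $v_j$, then Lemma~\ref{lem:pres}(ii), applied to a copy in $I(v_j)\cap O(v_{j-1})$, gives it for $v_{j-1}$.

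Hence $c_q\in C_g$ for a preserved $g$. Lemma~\ref{lem:pres}(ii) gives $S_{e_q}\subseteq C_g$, so $c_{q-1}\in C_g$, and so on down to $c_0$. Then $C_g$ contains $q+1$ excited vertices, although its rank is at most $q$. This is a contradiction.

\emph{Step 2: $d\varphi_c=0$.} Let $c$ be unmeasured, with time in $[-m,0]$. Extend the scalars of $W$ to $\LL$, which does not affect \eqref{eq:C4}. Define linear maps $d$ and $\delta$ on $W$ by sending $Y_v$ to $dy_v$ and $\delta y_v$, and $Z_e$ to $dz_e$ and $\delta z_e$. The vectors $Y_x$, $x\in X$, and
$$\rho_e=Z_e-\sum_{w\in S_e}f_e^wY_w$$
form a basis of $W$. We have $d\rho_e=0$ and $\delta\rho_e=\theta_e$, and $\rho_e\in W_g$ whenever $S_e\subseteq C_g$.

Let $A$ range over the set $I(c)$ and the singletons $\{g\}$ with $g\in O(c)$, and put $W_A=\sum_{g\in A}W_g$. By Step 1, for each $A$ we can write $\varphi_c=\sum_{g\in A}b_g$ with $db_g=\sum_{w\in S_g}b_g^wdy_w$. Here $b_g=\tilde z_g-z_g$ if $A=I(c)$, and $b_g=\varphi_c$ otherwise. The vector $\omega_A=\sum_{g\in A}\sum_wb_g^wY_w$ lies in $W_A$ and has $d\omega_A=d\varphi_c$. It therefore has the form
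$$\omega_A=\gamma+\sum_ea_{A,e}\rho_e,\qquad\gamma=\sum_{x\in X}(\partial_x\varphi_c)Y_x .$$
By \eqref{eq:union} and Lemma~\ref{lem:ch}(i), $\Ch(\delta\varphi_c-\delta\omega_A)\subseteq\bigcup_{g\in A}N_g$. We apply Lemma~\ref{lem:ch}(iii) to
$$\delta\omega_A-\delta\omega_{A'}=\sum_e(a_{A,e}-a_{A',e})\theta_e .$$
If $a_{A,e}\ne a_{A',e}$, then $S_e\subseteq C_g$ for some $g\in A\cup A'$, so $\rho_e$ lies in $W_A$ or in $W_{A'}$. For fixed $e$, the coefficients $a_{A,e}$ with $\rho_e\notin W_A$ thus have a common value $a_e$. Put $a_e=0$ if there is no such $A$. The vector $\gamma+\sum_ea_e\rho_e$ differs from $\omega_A$ by an element of $W_A$, so it lies in every $W_A$. It is zero by \eqref{eq:C4}. Hence $\gamma=0$.

\emph{Step 3: $\tilde J_{ca}=J_{ca}$.} Let $c$ have time zero, and put $\kappa_a=\tilde J_{ca}-J_{ca}$, so that $\kappa$ is supported on $P(c)$. By Step 2, $d\varphi_c=0$ and
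$$d(\tilde z_e-z_e)=\sum_{a\in S_e}(\tilde f_e^a-f_e^a)\,dy_a,\qquad e\in I(c).$$
Summing over $e$, and using \eqref{eq:union} and Lemma~\ref{lem:ch}(i), we get
$$\sum_a\kappa_ady_a=0,\qquad\Ch\Big(\sum_a\kappa_a\delta y_a\Big)\subseteq\bigcup_{e\in I(c)}N_e .$$
By \eqref{eq:back}, $\lambda_x=0$ for all $x\in X$. Call $v$ \emph{active} if $\lambda_v\ne0$. By Lemma~\ref{lem:ch}(iii), every tail of a copy with an active head is contained in some $C_e$ with $e\in I(c)$. By \eqref{eq:lambda}, an active vertex is a parent of $c$ or of another active vertex, so it also lies in such a closure. By (C3), each active vertex lies with all its parents in a single $C_e$.

By (C2), the vector $\pi_e(v)$ of \eqref{eq:pi} is the same for all $e\in I(c)$ with $v\in C_e$. Denote it by $\pi(v)$. For active $v$, the identity $dy_v=\sum_wJ_{vw}dy_w$ involves a single closure, so $\pi(v)=\sum_wJ_{vw}\pi(w)$. Now apply the linear map $\one_v\mapsto\pi(v)$ to \eqref{eq:kappa}. The right side becomes zero. The left side is unchanged, since $\pi(a)=\one_a$ for $a\in P(c)$. Hence $\kappa=0$.
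\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Let $\mathfrak a$ be the ideal of $\RR'$ generated by the $\varphi_v$, for measured $v$, and all their derivatives. Let $b$ be one of the finitely many elements $\partial_x\varphi_c$ and $\tilde J_{ca}-J_{ca}$ in Proposition~\ref{prop:formal}. We claim that $Qb^s\in\mathfrak a$ for some nonzero $Q\in\RR$ and some $s\ge0$.

Otherwise, inverting all the elements $Qb^s$ in $\RR'/\mathfrak a$ gives a nonzero differential ring. Take a maximal proper differential ideal of it. In a ring that contains $\mathbb Q$, such an ideal is prime \cite{kolchin}. The fraction field of the quotient is a formal pair in which the measured outputs agree and $b\ne0$. This contradicts Proposition~\ref{prop:formal} and proves the claim. By taking a product, we can use the same $Q$ for every $b$.

Let $\chi$ be given by Lemma~\ref{lem:jets} for this $Q$, and let $\{f\}$ have a jet with $\chi\ne0$. The analytic functions on $\R^X$ form an integral domain, and $Q(f)\not\equiv0$. So every $b$ vanishes identically for any analytic network on $H_T$ with the same measured outputs as $\{f\}$, even a time-varying one.

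Let $\{\tilde f\}$ give the same measured outputs as $\{f\}$. At times in $[-m,0]$, the differences $\tilde y_v-y_v$ are constant, and hence zero by evaluation at zero input. For $c=i^0$, the function $\Gamma=\tilde\Phi_i-\Phi_i$ therefore satisfies
\begin{equation}\label{eq:Gamma}
\Gamma(y_{P(c)})=0\quad\text{for all inputs of }H_T.
\end{equation}

Now let $\Gamma$ be any sum of analytic functions of the tails in $I(c)$ that satisfies \eqref{eq:Gamma}. Add it to the node function of $\{f\}$ at the single vertex $c$. No output changes, so $\tilde J_{ca}=J_{ca}$ for this network. This says that each first partial derivative of $\Gamma$ satisfies \eqref{eq:Gamma}. These derivatives are again sums of functions of the tails. By induction, all derivatives of $\Gamma$ satisfy \eqref{eq:Gamma}, and so they vanish at the origin. Hence $\Gamma\equiv0$, and in particular $\tilde\Phi_i=\Phi_i$.
\end{proof}

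\subsection{Necessity of the conditions}

To construct an ambiguity, we need to express the outputs in a closure as functions of the outputs in the tail. This requires a condition on the linearization at rest.

\begin{definition}[Regular delays]\label{def:regular}
The delays are \emph{regular} if, for each linked tail $S_e$, there is a choice of linear functions in \eqref{eq:model} for which the inputs can give any value to $y_{S_e}$.
\end{definition}

All configurations of delays are regular if the nodes of each interaction form a linked set in $G$. Indeed, as in \cite[Prop.~2]{source}, put a unit gain on one delay of each edge of the disjoint paths, and zero gains elsewhere. Each node of the interaction then reproduces its own input with a delay. Under (C0), this covers every additive network. The delays are also regular when $H$ is a disjoint union of copies of $G$, since a tail is then linked exactly when its nodes are linked in $G$.

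\begin{theorem}\label{thm:nec}
Suppose that (C0) or (C1) fails, or that the delays are regular and one of (C2)--(C4) fails. Then, for every sufficiently large $K$, almost every $K$-jet is the jet of a choice of functions that is not identifiable.

Consequently, a network with regular delays is generically identifiable if and only if (C0)--(C4) hold.
\end{theorem}

\begin{proof}
\emph{Failure of (C0).} These arguments are those of \cite{vhpartial,vanelli}. If some node is not reached from an excited node, then some such node has an outgoing edge. Its output is zero and can be added to the function of an out-neighbor. If some node reaches no measured node, then some such node has an incoming edge, and its function can be changed freely. If a node is neither excited nor measured, we can double its function and halve its output wherever it is an argument. This changes the node functions whenever the linear coefficients of the edges are nonzero.

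We assume (C0) from now on. Let $B_e$ be the set given by Lemma~\ref{lem:cut}(ii) for $U=S_e$. The equations of the vertices of $C_e\setminus B_e$ express $y_{C_e}$ as a function of $y_{B_e}$.

\emph{Failure of (C1).} Here $|B_e|<|S_e|$. Realize the jet by polynomials. As in \cite[Thm.~2]{source}, the components of the polynomial map $y_{B_e}\mapsto y_{S_e}$ satisfy a nonzero polynomial relation. It vanishes at the origin and can be added to $f_e$.

\emph{Preparation for the other cases.} Assume (C1) and regular delays. For almost every jet, all the square maps $y_{B_e}\mapsto y_{S_e}$ have an invertible derivative at the origin. Write the Taylor polynomial of each function as $p_1+p_2$, where $p_1$ is its linear part, and realize it by
$$f(a)=p_1(a)+p_2(a)\exp(-\mu\|a\|^{2K}).$$
Since $p_2$ has no term of degree less than two, the gradient of the second summand tends to zero uniformly as $\mu\to\infty$. For large $\mu$, each map $y_{B_e}\mapsto y_{S_e}$ differs from an invertible linear map by a map with a small Lipschitz constant. It is thus an analytic diffeomorphism of $\R^{|S_e|}$ whose inverse has a bounded derivative.

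It follows that the signal represented by any $\omega\in W_e$ equals $[\omega]_e(y_{S_e})$ for all inputs, where $[\omega]_e$ is analytic, vanishes at the origin and has a bounded gradient. We choose these functions consistently under time shifts. We take $c=i^0$ to be a vertex where a condition fails.

\emph{Failure of (C2).} There is $v\in C_e\cap C_{e'}$ outside $\cl(S_e\cap S_{e'})$. The function $\Gamma=[Y_v]_e-[Y_v]_{e'}$ vanishes on all trajectories, so it can be added to $\Phi_i$. It remains to show that $\Gamma\not\equiv0$. The vector $\pi_e(v)-\pi_{e'}(v)$ is nonzero, since otherwise $dy_v\in N(S_e\cap S_{e'})$. For each tail in $I(c)$, choose a nonzero maximal minor of the vectors $dy_a$ of that tail. These minors serve as denominators for the $\pi_e$. Let $Q$ be their product with the numerator of a nonzero entry of $\pi_e(v)-\pi_{e'}(v)$. By Lemma~\ref{lem:jets}, for almost every jet there is an input with $Q(f)\ne0$. At this input, the gradient of $\Gamma$ equals the value of $\pi_e(v)-\pi_{e'}(v)$, which is nonzero.

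\emph{Failure of (C3).} Let $v$ violate the condition. Choose copies $e_0$ and $e(g)$ in $I(c)$ with $v\in C_{e_0}$ and $S_g\subseteq C_{e(g)}$ for each $g\in I(v)$. The function
$$\Gamma=[Y_v]_{e_0}-\sum_{g\in I(v)}[Z_g]_{e(g)}$$
vanishes on all trajectories. Its gradient is represented by
\begin{equation}\label{eq:grad}
\pi_{e_0}(v)-\sum_{g\in I(v)}\sum_{w\in S_g}f_g^w\,\pi_{e(g)}(w).
\end{equation}
Each $\pi_e$ depends only on the weights $J_{v'w}$ with $v'\in C_e\setminus B_e$. The vertex $v$ is in none of these sets, because no $C_e$ contains all its terms. Thus \eqref{eq:grad} is an affine function of the indeterminates $f_g^w$, $g\in I(v)$. Their coefficients are nonzero, since $dy_w\ne0$. So \eqref{eq:grad} is nonzero, and we conclude as for (C2).

\emph{Failure of (C4).} Take $\omega\ne0$ in the intersection \eqref{eq:C4}. Let $\omega^k$ be its shift by $k$ time steps, and let $s^k$ be the signal that $\omega^k$ represents. By Lemma~\ref{lem:jets}, $s^0\not\equiv0$ for almost every jet. We can write $s^k=\sum_{e\in I(i^k)}g_e(y_{S_e})$ with analytic functions $g_e$ that vanish at the origin and do not depend on $k$. Put $g_e=0$ for all other copies. For every copy $e$, define
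$$\Lambda_e(a)=a+\varepsilon\sum_{k:\,i^k\in S_e}[\omega^k]_e(a)\,\one_{i^k},\qquad a\in\R^{S_e}.$$
For small $\varepsilon\neq0$, these maps are analytic diffeomorphisms that fix the origin. The functions
$$\tilde f_e=(f_e+\varepsilon g_e)\circ\Lambda_e^{-1}$$
are time invariant and satisfy Assumption~\ref{ass:class}. Put $\tilde y_i^k=y_i^k+\varepsilon s^k$ and leave the other outputs unchanged. Then $\tilde y_{S_e}=\Lambda_e(y_{S_e})$, so $\tilde y$ solves \eqref{eq:model} for $\{\tilde f\}$ with the same inputs. It vanishes in the distant past, so it is the trajectory of that network. The measured outputs agree. The output of $i$ has changed, so the node functions differ.

Finally, generic identifiability for one $K$ implies it for all larger $K$. The equivalence now follows from Theorem~\ref{thm:suff}.
\end{proof}

The regularity assumption cannot be removed.

\begin{example}\label{ex:irregular}
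Excite the source $1$, measure all the nodes, and let
\begin{gather*}
y_2^k=f_2(y_1^k,y_1^{k-1}),\qquad y_3^k=f_3(y_1^k,y_1^{k-2}),\\
y_4^k=f_4(y_2^k,y_2^{k-2},y_3^k,y_3^{k-1})+g(y_1^k).
\end{gather*}
The tail of $f_4$ is linked to $1^k,\dots,1^{k-3}$ and its closure contains $1^k$, so (C2) fails. The functions $f_2$ and $f_3$ are measured directly. Suppose that $\Delta f_4+\Delta g$ vanishes on all trajectories. At $y_1^k=\dots=y_1^{k-3}=s$, let $(a_1,a_2)$ and $(b_1,b_2)$ be the gradients of $f_2$ and $f_3$. The four arguments of $f_4$ have zero derivative in the direction $(a_2b_2,-a_1b_2,-a_2b_1,a_1b_1)$. Hence $a_2b_2\,\Delta g'(s)=0$ for all $s$, and generically $\Delta g=0$. By Lemmas~\ref{lem:jets} and~\ref{lem:rank}, the arguments of $f_4$ generically fill an open set, so $\Delta f_4=0$. The network is generically identifiable.
\end{example}

\section{Non-additive, additive and intermediate models}

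For the non-additive model under the path condition of \cite{source}, we can say exactly which sensors may be omitted.

\begin{corollary}\label{cor:nonadd}
Suppose that each node has at most one interaction, and that its in-neighbors are linked in $G$. The network is generically identifiable if and only if (C0) holds and every unmeasured vertex $c$ satisfies
$$\cl(P(c))\cap\bigcap_{v:\,c\in P(v)}\cl(P(v))=\emptyset .$$
\end{corollary}

\begin{proof}
If $U\subseteq V$ is linked in $G$, then every finite subset of $U\times\Z$ is linked in $H$: fix one delay on each edge of the paths and use all their time shifts. Thus (C1) holds, and the delays are regular. Conditions (C2) and (C3) are trivial. An unexcited vertex $v$ has the two terms $\{v\}$ and $P(v)$, and a closure that contains either of them contains $v$. Hence (C4a) implies (C4b).
\end{proof}

With full measurement, this extends \cite[Thm.~1]{source}, for functions that vanish at the origin, to digraphs with cycles. The path condition requires at least as many excited nodes as the largest in-degree. In well-connected networks, what matters instead is the size of the interactions.

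\begin{corollary}
Suppose that $G$ is strongly $(p+1)$-vertex-connected and that each interaction involves at most $p$ nodes, with any delays. Let at least $p+1$ nodes be excited and all nodes be measured. The network is generically identifiable if and only if there are no vertices $c$ and $v\notin X$ such that each term of $v$ is contained in a tail of $I(c)$.
\end{corollary}

\begin{proof}
By Menger's theorem, any $p+1$ nodes are linked in $G$. So the delays are regular, and every subset of a tail is linked and equal to its closure. Conditions (C0), (C1), (C2) and (C4) follow. A linked tail cannot contain an unexcited vertex together with all its parents. Therefore (C3) is the stated condition.
\end{proof}

The excluded configuration is the evident one, in which the equation of $v$ can itself be added to the function of $c$. It never occurs in a bipartite digraph, for example.

In \cite{source}, a generic property is required to hold for all configurations of delays. For DAGs, this requirement can be tested on $G$ alone. Give each node a family of sets of in-neighbors, none containing another. A \emph{configuration of delays} assigns a nonempty finite set of delays to each member of each of these sets. Conditions (C0)--(C4) can be read in $G$, with these sets as the tails.

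\begin{corollary}
A DAG with such families is generically identifiable for every configuration of delays (with $K$ allowed to depend on it) if and only if (C0)--(C4) hold in $G$.
\end{corollary}

\begin{proof}
Number the nodes in topological order and give the edge from $j$ to $i$ the single delay $i-j$. Then $H$ is a disjoint union of copies of $G$, and Theorem~\ref{thm:nec} gives necessity.

Conversely, assume the conditions in $G$ and fix any delays. Let a bar denote the projection of $H$ onto $G$. As in Corollary~\ref{cor:nonadd}, linked sets of $G$ lift to linked sets of $H$. This gives (C1), and it shows that $v\in C_e$ implies $\bar v\in\cl(\bar S_e)$. A violation of (C4) in $H$ therefore projects to one in $G$, because every interaction that contains $\bar c$ has a copy in $O(c)$.

Next, let $v\in C_e$ and $\bar v\in\cl(U)$ with $U\subseteq\bar S_e$. We claim that $\pi_e(v)$ is supported on $U\times\Z$. By Menger's theorem, some set $B$ of $|U|$ nodes meets all paths from excited nodes to $U\cup\{\bar v\}$. The set $B\cup(\bar S_e\setminus U)$ has $\bar S_e$ in its closure, so this union is disjoint and linked. The vectors $dy_w$, for $w=v$ and for $w\in U\times\Z$, are combinations of those of $B\times\Z$. The claim follows by linear independence.

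For $v\in C_e\cap C_{e'}$, condition (C2) in $G$ allows us to take $U=\bar S_e\cap\bar S_{e'}$. Both $\pi_e(v)$ and $\pi_{e'}(v)$ are supported on $U\times\Z$, where the $dy_w$ are independent. They are thus equal and supported on $S_e\cap S_{e'}$, which proves (C2) in $H$. Finally, suppose that (C3) fails in $H$. Then \eqref{eq:grad} is a nonzero linear relation among the $dy_w$. By (C2) and (C3) in $G$ and the claim, it is supported on $\bar S_e\times\Z$ for a single $e$. This contradicts independence. Theorem~\ref{thm:suff} now applies.
\end{proof}

We end with the example used in \cite{source} to compare the additive and non-additive models. It needs a small correction in the real analytic class.

\begin{example}
The additive network of \cite[Ex.~2]{source} has the edges $1\to3$, $2\to5$, $1\to4$, $2\to4$, $4\to6$, $3\to7$, $5\to7$ and $6\to7$. The nodes $1$ and $2$ are excited, all nodes are measured, and we take zero delays. The closures at node $7$ are $\{1,3\}$, $\{2,5\}$ and $\{4,6\}$. Each contains one term of node $4$, so (C3) fails. Indeed, if every edge function is $s(a)=a+a^3$, then
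$$s^{-1}(y_6)-y_3-y_5=0,$$
and $s^{-1}$ is analytic on $\R$. Now add the edge $2\to3$. The first closure becomes $\{3\}$ and all the conditions hold. Two excitations then identify, generically, a node with three in-neighbors. This confirms, in the generic sense, the conclusion of \cite{source} that the additive model does not need vertex-disjoint paths to all the in-neighbors.
\end{example}

\section{Conclusions and future work}

We gave graph conditions for the generic global identifiability of real analytic networks with known higher-order interactions, allowing cycles and arbitrary sets of excited and measured nodes. The conditions are sufficient for all delays and necessary for regular delays. Vertex-disjoint paths are needed only for each interaction separately. What remains is decided by the way in which the closures of the interactions overlap.

Three questions are left open. The first is an exact criterion for irregular delays, where Example~\ref{ex:irregular} shows that time invariance can remove an ambiguity. The second is necessity in smaller classes, such as polynomials, which do not contain the inverse functions used in Theorem~\ref{thm:nec}. The third is an explicit bound on the order $K$ of the jets, which our proof does not provide.

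\end{document}
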